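# ONE SCHEDULE FOR FULL AND STOCHASTIC GRADIENTS: HESSIAN DAMPING AND THE OPTIMAL TRADE-OFF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laborde and Oberman [LO19] discretize a first order system with Hessian damping, using a constant time step for full gradients and a decreasing one for stochastic gradients. We ask what a single schedule, fixed in advance, can achieve in both cases. Suppose its iterates converge at rate $k^{-p}$ with full gradients and $k^{-s}$ with stochastic gradients. For general smooth convex functions $p+s\le1$, so acceleration excludes convergence under noise. We show that, when the set of minimizers is bounded, the exact trade-off is $p+3s=2$. Under a growth condition of exponent $\theta\in[0,1/2]$ it is $p+(3-2\theta)s=2$. The system of [LO19] attains it, with constant Hessian damping in the strongly convex case and increasing damping otherwise. No first order method with predetermined coefficients does better. We also find the exact stochastic exponent of the original scheme for every time step $k^{-\alpha}$, $0<\alpha\le3/4$.

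## 1. Introduction

In [LO19], Laborde and Oberman add a Hessian damping term, with coefficient $1/\sqrt L$, to the differential equation of Su, Boyd and Candès [SBC14]. With a constant time step, their discretization is Nesterov's method. With time step $h_k=k^{-\alpha}$, $\alpha>3/4$, they prove that it converges with stochastic gradients. A later version [LO20] obtains the rate $\log k/\sqrt k$ at $\alpha=3/4$.

Only the schedule distinguishes the deterministic algorithm from the stochastic one. This suggests a question. *If the schedule must be chosen without knowing whether the gradients are noisy, which pairs of rates are possible, and which Hessian damping gives the best pair?*

Write $k^{-p}$ for the rate with full gradients and $k^{-s}$ for the rate with stochastic gradients. For $\alpha\le 3/4$, the Lyapunov function of [LO19] gives $p=2-2\alpha$ and $s=2\alpha-1$, so $p+s=1$. The usual bounds for stochastic gradient descent (SGD), and for Nesterov's method with growing batches, lie on the same line. None gives convergence under noise when $p\ge1$.

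**Outline of the results.** We consider convex functions satisfying $|x-x^*|\le D(f(x)-f^*)^\theta$ near the minimum value. The case $\theta=0$ contains every convex function with a nonempty bounded set of minimizers. The case $\theta=1/2$ contains the strongly convex functions. Our main result, Corollary 5.4, is that for $0<s<1/(2-2\theta)$ the largest possible $p$, over all methods with predetermined coefficients, is
$$p=2-(3-2\theta)s .$$
The end of this range, $1/(2-2\theta)$, is the minimax stochastic exponent under such a growth condition [RS13]. Figure 1 collects the results.

| Class of $f$ in the stochastic case | Scheme of [LO19] | Best possible | Optimal Hessian damping |
|---|---|---|---|
| convex | $p+s=1$ | $p+s=1$ | constant |
| bounded set of minimizers | $p+4s=2$ | $p+3s=2$ | $k^{s/2}$ |
| growth exponent $\theta$ | $p+(4-4\theta)s=2$ | $p+(3-2\theta)s=2$ | $k^{(1/2-\theta)s}$ |
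| strongly convex | $p+2s=2$ | $p+2s=2$ | constant |

**Figure 1.** Trade-off between the two exponents. The first row is for $0<s\le1/2$. The other rows hold in the range where $p+s>1$.

For the upper bounds, we build a Lyapunov function which turns the dissipation of $|\nabla f|^2$, called the gap in [LO19], into dissipation of the whole energy. For the lower bound, we show that a method which responds weakly to noise behaves, on flat quadratics, like a polynomial of degree much smaller than $k$.

**Remark 1.1** (interpretation of the results). Every $p<2$ is compatible with polynomial convergence under noise, as soon as the set of minimizers is bounded. For instance, one schedule gives $k^{-5/4}$ without noise and $k^{-1/4}\log k$ with noise. The schedule depends only on $L$ and the target exponents. It uses no projection, restart, averaging or noise estimate. When $p>1$, the gradient step of the auxiliary variable, of order $k^{p-1}$, even tends to infinity.

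**Remark 1.2** (scope). We determine exponents, not logarithmic factors, and we assume that the noise has moments of all orders. The lower bound concerns guarantees that are uniform over a class of problems and hold at every point where the gradient is evaluated. It does not cover coefficients that depend on a final time or on the observed gradients.

### 1.1. Other related work

Lan's method [Lan12] is optimal in both regimes, with steps tuned to the noise level. Steps computed from the observed gradients remove this tuning on a domain of known diameter [KLBC19]. The predetermined accelerated schedules of [AFGO19, VDB22] do not use the noise level, but they need strong convexity and its constant. Optimal schedules without momentum, for a given horizon and variance, are studied in [GS26].

The closest trade-offs we know of concern quadratics. Flammarion and Bach [FB15] analyze bias and variance for a family with two step sizes. Mohammadi, Razaviyayn and Jovanović [MRJ22] relate noise amplification to convergence speed for constant coefficients. Separate gradient and momentum step sizes also appear in [GSW23], for multiplicative noise, and in [FEG+25], for random least squares problems. Perturbed dynamics with Hessian damping are studied in [APR16, AFK21] under integrability conditions on the error. With full gradients, the gap is used in [BCL23] to prove linear convergence for strongly convex functions. To our knowledge, the trade-offs in the last three rows of Figure 1 are new.

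Several of our tools are classical. Perturbing an energy by an energy-dependent multiple of $\langle x,\dot x\rangle$ is a device from damped wave equations [HZ88]. Section 4.2 uses a change of variables of the type in [AABR02] and the last iterate argument of Shamir and Zhang [SZ13]. Lower bounds through polynomials are standard for methods with predetermined coefficients [AS16]. We combine them with Carleman's resolvent inequality [Car21].

### 1.2. Notations and organization

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, with a minimizer $x^*$. We normalize $L=1$, $x^*=0$, $f^*=0$. Then $|\nabla f(x)|^2\le 2f(x)\le|x|^2$, and
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12|\nabla f(x)-\nabla f(y)|^2,\qquad f(y)\le2f(x)+|y-x|^2. \tag{1}$$

For $\theta\in[0,1/2]$, we write $f\in\mathcal F_\theta(D)$ if $|x|\le Df(x)^\theta$ whenever $f(x)\le1$, with $0^0=1$. Convexity then gives $|x|\le Df(x)$ when $f(x)\ge1$. Hence
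$$|x|^2\le\rho(f(x))\quad\text{for all }x,\qquad \rho(r):=D^2(r^{2\theta}+r^2). \tag{2}$$

The stochastic gradient is $G_k=\nabla f(y_k)+e_k$. With $\mathbb E_k$ the expectation given $e_0,\dots,e_{k-1}$, we assume
$$\mathbb E_k[e_k]=0,\qquad \mathbb E_k|e_k|^n\le\sigma_n^n<\infty\quad\text{for all }n\ge2. \tag{3}$$
This includes bounded and Gaussian errors. We write $\|X\|=(\mathbb E|X|^2)^{1/2}$.

**Definition 1.3.** A *fixed-step method* is given by real numbers $(K_{kj})_{0\le j<k}$ and the iteration
$$y_k=x_0-\sum_{j<k}K_{kj}G_j .$$

- It has *full gradient exponent* $p$ if, when $e_k\equiv0$, we have $f(y_k)\le C|x_0|^2k^{-p}$ for all $k\ge1$, with $C$ independent of $f$ and $x_0$.
- It has *stochastic exponent* $s$ on $\mathcal F_\theta$ if, for all $\varepsilon,D,R>0$ and $(\sigma_n)$, there is $C$ such that $\mathbb Ef(y_k)\le Ck^{-s+\varepsilon}$ for all $k\ge1$, whenever $f\in\mathcal F_\theta(D)$, $|x_0|\le R$ and (3) holds.

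Dropping the condition $f\in\mathcal F_\theta(D)$ defines the stochastic exponent on all convex functions.

Momentum methods with arbitrary predetermined learning rates and batch sizes are fixed-step methods, with $k$ counting gradient evaluations. In Sections 2 to 4, constants and the meaning of "$k$ large" may depend on the exponents and on $\varepsilon,D,R,(\sigma_n)$. They do not otherwise depend on $f$, and they do not depend on $d$.

Section 2 introduces the scheme and Section 3 the Lyapunov function. Section 4 proves the rates in expectation. Section 5 proves the lower bounds.

## 2. The ODE and its discretization

### 2.1. Variable Hessian damping

We let the damping coefficient in the system of [LO19] depend on time:
$$\dot x=\tfrac2t(v-x)-b(t)\nabla f(x),\qquad \dot v=-\tfrac t2\nabla f(x).$$
For smooth $f$, eliminating $v$ gives
$$\ddot x+\tfrac3t\dot x+b\,\nabla^2f(x)\dot x+\big(1+\tfrac bt+\dot b\big)\nabla f(x)=0 .$$

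**Definition 2.1.** Let $h_k=(k+1)^{-\alpha}$, $\gamma_k=(k+1)^{-\tau}$ and $t_k=1+\sum_{i=0}^kh_i$, where
$$0<\tau\le\alpha\le\tfrac32\tau,\qquad 2\alpha-\tau<1. \tag{4}$$
Starting from $v_0=x_0$, set
$$y_k=x_k+\frac{2h_k}{t_k}(v_k-x_k),\qquad x_{k+1}=y_k-\gamma_kG_k,\qquad v_{k+1}=v_k-\frac{h_kt_k}2G_k. \tag{FE}$$

This is a fixed-step method, with Hessian damping $\gamma_k/h_k$. The scheme of [LO19] is the case $\tau=\alpha$. The offset in $t_k$ makes $y_k$ a convex combination of $x_k$ and $v_k$.

**Remark 2.2** (heuristic choice of the damping). The noise adds kinetic energy of order $h_k^2$ per step. At level $f=\delta$, the gap removes about $\gamma_k|\nabla f|^2\gtrsim\gamma_k\delta^{2-2\theta}$. These balance at $\delta^{2-2\theta}=h_k^2/\gamma_k$. The gradient step has its own noise level, $\delta=\gamma_k$. The two levels agree when $h_k^2=\gamma_k^{3-2\theta}$.

The next statement is the analysis of [LO19], with a general $\gamma_k$.

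**Proposition 2.3.** *The scheme (FE) has full gradient exponent $2-2\alpha$. If $\tau=\alpha\le3/4$, then $\mathbb Ef(y_k)=O(k^{1-2\alpha}\log k)$, with no growth condition.*

*Proof.* Let $E_k=t_{k-1}^2f(x_k)+2|v_k|^2$, with $t_{-1}=1$, and let $g_k=\nabla f(y_k)$. Smoothness and convexity give
$$\mathbb E_kf(x_{k+1})\le\Big(1-\frac{2h_k}{t_k}\Big)f(x_k)+\frac{2h_k}{t_k}\langle g_k,v_k\rangle-\frac{\gamma_k}2|g_k|^2+\frac{\gamma_k^2}2\sigma_2^2 .$$
Multiply by $t_k^2$ and add $2\mathbb E_k|v_{k+1}|^2$. Since $t_k^2-2h_kt_k\le t_{k-1}^2$ and $h_k^2\le\gamma_k$,
$$\mathbb E_kE_{k+1}\le E_k+\tfrac12t_k^2(\gamma_k^2+h_k^2)\sigma_2^2 .$$
An exact gradient step does not increase the distance to $0$, so
$$\|x_{k+1}\|^2\le\max(\|x_k\|^2,\|v_k\|^2)+\gamma_k^2\sigma_2^2.$$
Thus $\mathbb EE_k+\|x_k\|^2$ is $O(|x_0|^2)$ without noise, and $O(k^{3-4\alpha}\log k)$ under the second hypothesis. Conclude with the second inequality in (1), $t_k\asymp k^{1-\alpha}$ and $|y_k-x_k|\le C|v_k-x_k|/k$. □

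### 2.2. Velocity variables

**Lemma 2.4.** *For $k$ large, (FE) can be written as*
$$y_k=x_k+a_kw_k,\qquad x_{k+1}=y_k-\gamma_kG_k,\qquad w_{k+1}=m_k(w_k-a_kG_k), \tag{5}$$
*where $a_k\le h_k$, $a_k\sim h_k$ and $k(1-m_k)\to3(1-\alpha)>0$. Moreover, $\beta_k:=\gamma_k/a_k$ and $\nu_k:=a_k/\beta_k=\gamma_k/\beta_k^2$ satisfy*
$$\beta_k\ge1,\qquad \beta_{k+1}/\beta_k=1+O(1/k),\qquad \gamma_k\beta_k^2=O(1),\qquad k\nu_k\to\infty. \tag{6}$$

*Proof.* Set
$$c_k=\frac{t_k-2\gamma_k/h_k}{t_k-2h_k},\quad w_k=\frac{2(v_k-x_k)}{t_k\sqrt{c_k}},\quad a_k=h_k\sqrt{c_k},\quad m_k=\frac{(t_k-2h_k)\sqrt{c_k}}{t_{k+1}\sqrt{c_{k+1}}}.$$
Substitution gives (5). By (4), $\gamma_k/(h_kt_k)$ and $h_k/t_k\sim(1-\alpha)/k$ tend to zero. Both have relative increments $O(1/k)$. Hence $c_k\le1$, $c_k\to1$ and $c_{k+1}/c_k=1+o(1/k)$. The claims follow, using $\gamma_k\beta_k^2\asymp k^{2\alpha-3\tau}$ and $\nu_k\asymp k^{\tau-2\alpha}$. □

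In particular, $y_k$ follows SGD with an added drift:
$$y_{k+1}=y_k-\gamma_k'G_k+a_k'w_k,\qquad a_k':=a_{k+1}m_k\sim a_k,\quad\gamma_k':=\gamma_k+a_k'a_k\sim\gamma_k. \tag{7}$$

We will also use the following elementary fact.

**Lemma 2.5.** *Let $\omega_k\in(0,1]$ satisfy $k\omega_k\to\infty$, and let $b\in\mathbb R$. If $0\le X_{k+1}\le(1-\omega_k)X_k+C\omega_kk^{-b}$ for $k$ large, then $X_k=O(k^{-b})$.*

*Proof.* If $X_k\le C'k^{-b}$ with $C'\ge2C$, then $X_{k+1}\le C'(1-\omega_k/2)k^{-b}\le C'(k+1)^{-b}$ for $k$ large. □

## 3. Lyapunov analysis

In this section and the next, $f\in\mathcal F_\theta(D)$.

**Definition 3.1.** Let $\kappa=1/256$ and $H(x,w)=f(x)+\frac12|w|^2$. Define
$$\eta_k(r)=\frac{\kappa\beta_kr}{\beta_k^2r+\rho(r)},\qquad W_k(x,w)=H-\eta_k(H)\langle x,w\rangle,$$
and the dissipation
$$A_k=a_k\eta_k(H)H=\frac{\kappa\gamma_kH^2}{\beta_k^2H+\rho(H)} .$$
Where $H=0$, set $W_k=A_k=0$.

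Dropping the index $k$, we have for $r>0$
$$\eta\le\frac\kappa\beta,\qquad \eta\rho\le\kappa\beta r,\qquad 2\eta\sqrt{\rho r}\le\kappa r,\qquad |r\eta'|\le\eta,\qquad|r^2\eta''|\le4\eta. \tag{8}$$
The third bound is the arithmetic-geometric mean inequality. The last two hold because $1/\eta$ is a positive combination of powers of $r$ with exponents in $[-1,1]$.

**Lemma 3.2.** *We have $H/2\le W_k\le2H$, and $\nabla W_k$ is $2$-Lipschitz on $\mathbb R^d\times\mathbb R^d$.*

The proof is in Appendix A.

### 3.1. Unperturbed gradient

**Proposition 3.3.** *Let $(x^+,w^+)$ be the image of $(x,w)$ under step $k$ of (5), with $e_k=0$. For $k$ large, uniformly in $(x,w)$,*
$$W_{k+1}(x^+,w^+)\le W_k(x,w)-A_k(x,w).$$

*Proof.* If $H=0$ the state does not move, so assume $H>0$. Drop the index $k$. Write $g=\nabla f(y)$, $q=\nabla f(x)$, $\bar w=w-ag$ and $H^+=H(x^+,w^+)$. Smoothness and (1) give
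$$f(x^+)\le f(y)-\big(\gamma-\tfrac{\gamma^2}2\big)|g|^2,\qquad f(y)\le f(x)+a\langle g,w\rangle-\tfrac12|g-q|^2 .$$
Expand $|\bar w|^2$ and use $a\le\gamma\le1/2$ to obtain
$$\Delta:=H-H^+\ge\tfrac\gamma2|g|^2+\tfrac12|g-q|^2+\tfrac{1-m^2}2|\bar w|^2. \tag{9}$$
Below, $\eta=\eta_k(H)$ and $\rho=\rho(H)$. Since $H^+\le H$, (2) gives $|x|,|x^+|\le\sqrt\rho$. Next,
$$\langle x^+,w^+\rangle-\langle x,w\rangle=a|w|^2-\gamma\langle g,w\rangle-a\langle x^+,g\rangle-(1-m)\langle x^+,\bar w\rangle .$$
Therefore $W_{k+1}(x^+,w^+)-W_k(x,w)=-\Delta+I_1+I_2+I_3$, where
$$\begin{aligned}
I_1&=\big(\eta_{k+1}(H)-\eta_{k+1}(H^+)\big)\langle x^+,w^+\rangle,\\
I_2&=-a\eta|w|^2+\gamma\eta\langle g,w\rangle+a\eta\langle x^+,g\rangle,\\
I_3&=\big(\eta-\eta_{k+1}(H)\big)\langle x^+,w^+\rangle+(1-m)\eta\langle x^+,\bar w\rangle .
\end{aligned}$$

For $r\ge H^+$ we have $|\langle x^+,w^+\rangle|\le\sqrt{2r\rho(r)}$. By (8), $|\eta_{k+1}'(r)\langle x^+,w^+\rangle|\le\kappa$. Integrating over $[H^+,H]$ gives $I_1\le\kappa\Delta$.

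By convexity, $H\le\sqrt\rho\,|q|+\frac12|w|^2$, so $-a\eta|w|^2\le-2A+2a\eta\sqrt\rho\,|q|$. By (8) and $a\beta=\gamma$,
$$(\gamma\eta|w|)^2\le2\kappa\gamma A,\qquad(a\eta\sqrt\rho)^2\le\kappa\gamma A. \tag{10}$$
Using $|q|\le|g|+|g-q|$, then Cauchy–Schwarz and (9),
$$I_2\le-2A+\sqrt{\kappa\gamma A}\,\big(5|g|+2|g-q|\big)\le-2A+8\sqrt{\kappa A\Delta}\le-2A+\tfrac14(A+\Delta).$$

Finally, $|\partial\log\eta/\partial\log\beta|\le1$, so (6) gives $|\eta-\eta_{k+1}(H)|\le C\eta/k$. Since $1-m\asymp1/k$, (9) gives $|\bar w|^2\le Ck\Delta$. With (10),
$$I_3\le\frac Ck\,\eta\sqrt\rho\,|\bar w|\le C\sqrt{\frac{A\Delta}{k\nu_k}}\le\tfrac14(A+\Delta)$$
for $k$ large. Adding the three estimates proves the claim. □

### 3.2. Perturbed gradient

From now on, $H_k,W_k,A_k$ denote the values at $(x_k,w_k)$.

**Proposition 3.4.** *For every integer $n\ge1$ and $k$ large,*
$$\mathbb E_kW_{k+1}^n\le W_k^n-W_k^{n-1}\big(A_k-C_n\gamma_k^2\big)+C_n\gamma_k^{2n}. \tag{11}$$
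*Consequently, $\mathbb EH_k^n=O(k)$ for every $n$.*

*Proof.* Let $\widetilde W\in[0,W_k-A_k]$ be the value after the unperturbed step. The error then moves the state by $-(\gamma_ke_k,m_ka_ke_k)$, which has norm at most $\sqrt2\gamma_k|e_k|$. By Lemma 3.2, $|\nabla W_{k+1}|^2\le4W_{k+1}$, and
$$W_{k+1}\le\widetilde W+\langle\xi,e_k\rangle+2\gamma_k^2|e_k|^2,\qquad|\xi|\le3\gamma_k\widetilde W^{1/2},$$
where $\xi$ is determined by the past.

Raise this to the power $n$ and apply $\mathbb E_k$. The term linear in $e_k$ vanishes. Apart from $\widetilde W^n$, the other terms are bounded by multiples of $\gamma_k^j\widetilde W^{n-j/2}$ with $2\le j\le2n$. Each of these is at most $\gamma_k^2W_k^{n-1}+\gamma_k^{2n}$. Since $\widetilde W^n\le W_k^{n-1}(W_k-A_k)$, we obtain (11).

If $H_k\ge1$, then $\gamma_k\beta_k^2=O(1)$ gives $A_k\ge c\gamma_k\min(\gamma_kH_k,1)$. So $A_k\ge C_n\gamma_k^2$ once both $k$ and $H_k$ exceed constants depending on $n$. For smaller $H_k$, the term $C_n\gamma_k^2W_k^{n-1}$ is bounded. Thus $\mathbb EW_{k+1}^n\le\mathbb EW_k^n+C$ for $k$ large. At any fixed index, all moments are bounded by (FE), (3) and $|\nabla f(y)|\le|y|$. Summing proves the last claim. □

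The exponent of $k$ in this bound does not depend on $n$. Markov's inequality therefore gives, for every $\varepsilon>0$,
$$\mathbb EH_k=O(k^\varepsilon),\qquad \mathbb E\big[H_k^2\,\mathbf 1_{H_k>k^\varepsilon}\big]=O(k^{-1}). \tag{12}$$
Note also that $f(x_k)\le H_k$ and, by (1), $f(y_k)\le2H_k$.

## 4. Variable time step: convergence in expectation

### 4.1. Constant Hessian damping

**Proposition 4.1.** *Let $\tau=\alpha\in(0,1)$, and set*
$$s_0=\max\Big\{\frac\alpha{2-2\theta},\,2\alpha-1\Big\}.$$
*If $\alpha\le3/4$ or $s_0>2\alpha-1$, then (FE) has stochastic exponent $s_0$ on $\mathcal F_\theta$.*

*Proof.* If $s_0=2\alpha-1$, use Proposition 2.3. Otherwise let $\delta_k=k^{-s_0}$, so that $\delta_k^{2-2\theta}\asymp\gamma_k$. As $\beta_k$ is bounded,
$$A_k\ge c\gamma_k\min(H_k,1)^{2-2\theta}\ge c\gamma_k\delta_k^{1-2\theta}\big(\min(H_k,1)-\delta_k\big).$$
By (12), $\mathbb E\min(H_k,1)\ge k^{-\varepsilon}\mathbb EH_k-C\delta_k$. So (11), with $n=1$, gives
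$$\mathbb EW_{k+1}\le(1-\omega_k)\mathbb EW_k+C\gamma_k^2,\qquad\omega_k=c\,k^{-\varepsilon}\gamma_k^2/\delta_k .$$
Since $s_0>2\alpha-1$, we have $k\omega_k\to\infty$ for small $\varepsilon$. Lemma 2.5 yields $\mathbb EW_k=O(k^{-s_0+\varepsilon})$. □

### 4.2. Increasing Hessian damping

When $\gamma_k\gg h_k$, the noise term in (11) is too crude to give the optimal rate. We use it only through (12), and treat the momentum in (7) as a bias.

**Lemma 4.2.** *If $\|x_k\|^2+\|y_k\|^2=O(k^{-b})$ for some $b\in\mathbb R$, then*
$$\mathbb Ef(x_k)+\mathbb Ef(y_k)=O\big((\gamma_k+\beta_k^{-2}k^{-b})\log k\big).$$

*Proof.* We first bound the velocity. Let $u_k=x_k-\beta_kw_k$ and $\bar u_k=(1-\nu_k)u_k+\nu_kx_k$. By (5), $x_{k+1}-\bar u_k=\beta_k(w_k-a_kG_k)$. Hence
$$u_{k+1}=(1-\epsilon_k)\bar u_k+\epsilon_kx_{k+1},\qquad\epsilon_k:=1-m_k\beta_{k+1}/\beta_k=O(1/k)=o(\nu_k).$$
It follows that $\|u_{k+1}\|\le(1-\nu_k/2)\|u_k\|+C\nu_kk^{-b/2}$ for $k$ large. By Lemma 2.5, $\|u_k\|=O(k^{-b/2})$, and so $\|w_k\|=O(k^{-b/2}/\beta_k)$.

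Fix $N$ large, and let $N/2\le j\le k\le N$ and $z\in\{0,y_j\}$. By (7) and convexity,
$$\|y_{k+1}-z\|^2\le\|y_k-z\|^2-2\gamma_k'\,\mathbb E[f(y_k)-f(z)]+2a_k'\|w_k\|\|y_k-z\|+\|\gamma_k'G_k-a_k'w_k\|^2 .$$
The last two terms add up to at most $C\big(\nu_kN^{-b}+\gamma_k^2(1+N^{-b})\big)$. By (6), this is at most $2\gamma_k'\delta$, where $\delta=C(\gamma_N+\beta_N^{-2}N^{-b})$.

Put $F_k=\mathbb Ef(y_k)$, $\Gamma_j=\sum_{k=j}^N\gamma_k'$ and $S_j=\Gamma_j^{-1}\sum_{k=j}^N\gamma_k'F_k$. Summing with $z=0$, and using $N\nu_N\to\infty$,
$$S_{\lceil N/2\rceil}\le\frac{CN^{-b}}{N\gamma_N}+\delta\le C\delta .$$
Summing with $z=y_j$ gives $S_j\le F_j+\delta$. Therefore, for $j<N$,
$$\Gamma_{j+1}S_{j+1}=\Gamma_jS_j-\gamma_j'F_j\le\Gamma_{j+1}S_j+\gamma_j'\delta .$$
As $\gamma_j'/\Gamma_{j+1}\le C/(N-j)$, we conclude that $F_N=S_N\le C\delta\log N$. Finally, $\mathbb Ef(x_{N+1})\le F_N+\gamma_N^2\sigma_2^2/2$. □

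**Proposition 4.3.** *Let $\theta\in[0,1/2]$ and $0<s<1/(2-2\theta)$. Choose*
$$\tau=s,\qquad\alpha=(\tfrac32-\theta)s .$$
*Then (FE) has full gradient exponent $2-(3-2\theta)s$ and stochastic exponent $s$ on $\mathcal F_\theta$. If $\theta=0$, then $\mathbb Ef(y_k)=O(k^{-s}\log k)$.*

*Proof.* Condition (4) holds, and Proposition 2.3 gives the full gradient exponent. For $\theta=1/2$, the stochastic exponent comes from Proposition 4.1.

Let $\theta<1/2$. Let $r$ be the supremum of the numbers $r'\le s$ such that $\mathbb Ef(x_k)+\mathbb Ef(y_k)=O(k^{-r'})$, uniformly over the class. By (12), $r\ge0$, and
$$\mathbb Ef(y_k)^2\le2k^\varepsilon\,\mathbb Ef(y_k)+O(k^{-1}).$$
The same bound holds for $x_k$. By (2) and Jensen's inequality, the hypothesis of Lemma 4.2 then holds for every $b<2\theta r$. Since $\beta_k^{-2}\asymp k^{-(1-2\theta)s}$, that lemma gives
$$r\ge\min\{s,\ (1-2\theta)s+2\theta r\}.$$
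As $2\theta<1$, this forces $r=s$.

If $\theta=0$, the second moments above are now bounded, so Lemma 4.2 applies with $b=0$. □

## 5. Lower bounds for fixed-step methods

We work in dimension one. Let $K$ be the strictly lower triangular matrix of a fixed-step method. For an interval $I$ of indices, $K_I$ denotes the corresponding diagonal block. Taking a diagonal block commutes with products and inverses of lower triangular matrices. We write $|\cdot|_{\rm op}$ and $|\cdot|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. Constants may now depend on the method.

### 5.1. Reduction to quadratics

Given $\ell\ge0$ and an integer $M$, let $\lambda_M=M^{-\ell}/2$. Run the method on $\lambda_Mx^2/2$ from $x_0=0$, with $e_j=0$ for $j<M$ and independent standard Gaussian errors for $j\ge M$. Call the iterates $z_k$. We say that $Q(s,\ell)$ holds if, for all large $M$,
$$\lambda_M\,\mathbb Ez_k^2\le CM^{-s}\qquad(M\le k<2M).$$

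**Lemma 5.1.** *Suppose the method has a stochastic exponent larger than $s>0$ on $\mathcal F_\theta$. Then $Q(s,0)$ holds, and so does $Q(s,\ell)$ for $0<\ell<(1-2\theta)s$.*

*Proof.* The case $\ell=0$ is immediate, since $x^2/4\in\mathcal F_\theta(4)$. Otherwise $\theta<1/2$. Put $\lambda=\lambda_M$, $r=\lambda^{\theta/(1-2\theta)}$ and
$$f(x)=\tfrac\lambda2x^2+\tfrac14(|x|-r)_+^2 .$$
This function is convex and $1$-smooth. If $|x|\le2r$, then
$$|x|\le(2f(x)/\lambda)^\theta(2r)^{1-2\theta}\le2f(x)^\theta.$$
If $|x|\ge2r$, then $|x|\le4\sqrt{f(x)}$. So $f\in\mathcal F_\theta(4)$. Its iterates $y_k$, driven by the same errors as $z_k$, therefore satisfy $\mathbb Ef(y_k)\le C_0M^{-s}$ for $k\ge M$, with $C_0$ independent of $M$.

We show by induction that $\mathbb Ez_k^2\le V:=10C_0M^{-s}/\lambda$ for $M\le k<2M$. The ratio
$$r^2/V=\lambda^{1/(1-2\theta)}M^s/(10C_0)$$
grows like a positive power of $M$. The $z_j$ are centered Gaussian variables. So, if the claim holds before index $k$, the event $\{|z_j|\le r\text{ for all }j<k\}$ has probability at least $1-2Me^{-r^2/(2V)}\ge0.9$. On this event, $y_k=z_k$.

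Also $|z_k|\ge\|z_k\|$ with probability at least $0.3$. Hence
$$C_0M^{-s}\ge\mathbb Ef(y_k)\ge0.2\cdot\tfrac\lambda2\,\mathbb Ez_k^2,$$
which completes the induction. □

### 5.2. From the response to noise to the full gradient rate

Part (a) of the next lemma is Carleman's inequality in the nilpotent case. We include the short proof.

**Lemma 5.2.**

*(a) If $T$ is a complex strictly lower triangular matrix, then $|(\mathrm{Id}+T)^{-1}|_{\rm op}^2\le\exp(1+|T|_{\rm HS}^2)$.*

*(b) Let $P$ be a polynomial with $P(0)=1$ and $|P(\zeta)|\le e^n$ for all complex $|\zeta|\le\lambda$, where $n\ge1$. Then $\max_{0\le\zeta\le\lambda}\zeta|P(\zeta)|^2\ge c\lambda/n^2$, with $c>0$ an absolute constant.*

*Proof.* (a) Let $\mu_1\le\dots\le\mu_N$ be the squared singular values of $\mathrm{Id}+T$. Their product is $1$ and their sum is $N+|T|_{\rm HS}^2$. Thus
$$\mu_1^{-1}=\prod_{i\ge2}\mu_i\le\exp\sum_{i\ge2}(\mu_i-1)\le\exp(1+|T|_{\rm HS}^2).$$

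(b) Let $\phi(z)=zP(\lambda z^2)$, and let $\phi_m$ be its Taylor polynomial of degree $m=\lceil8n\rceil$. Cauchy's estimates give $|\phi-\phi_m|\le e^n2^{-m}\le1/(4m)$ on $[-\frac12,\frac12]$. Bernstein's inequality gives
$$1=|\phi_m'(0)|\le2m\max_{[-1/2,1/2]}|\phi_m|.$$
So $|\phi(z)|\ge1/(4m)$ at some point $z$ of this interval. Take $\zeta=\lambda z^2$. □

**Proposition 5.3.** *Suppose a fixed-step method has a positive stochastic exponent on some $\mathcal F_\theta$, and satisfies $Q(s,\ell)$ with $s+\ell\le1$. If it has full gradient exponent $p$, then $p\le2-2s-\ell$.*

*Proof.* Let $N$ be a large power of two, and restrict all matrices to the indices $[0,N)$. On $\zeta x^2/2$, with $x_0=1$ and no noise, the vector of iterates is $X(\zeta)=(\mathrm{Id}+\zeta K)^{-1}\mathbf 1$. Its last entry $P(\zeta)$ is a polynomial with $P(0)=1$. We bound it for complex $|\zeta|\le\lambda_N$.

Let $B=K(\mathrm{Id}+K)^{-1}$. On $x^2/2$, with $x_0=0$ and independent standard Gaussian errors at all steps, the iterates are $-Be$. Their variances are bounded, so $|B|_{\rm op}\le|B|_{\rm HS}\le C\sqrt N$. Moreover,
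$$\big(\mathrm{Id}-(1-\zeta)B\big)X(\zeta)=\mathbf b,\qquad\mathbf b:=(\mathrm{Id}-B)\mathbf 1,\quad|\mathbf b|\le CN. \tag{13}$$

Split $[0,N)$ into a fixed initial block $[0,M_0)$ and dyadic blocks $I=[M,2M)$ on which $Q(s,\ell)$ applies. For such a block, put
$$T=\lambda_MK_I(\mathrm{Id}+\lambda_MK_I)^{-1}.$$
The process of Section 5.1 satisfies $z_I=-Te_I/\lambda_M$. Hence
$$|T|_{\rm HS}^2=\lambda_M^2\sum_{k\in I}\mathbb Ez_k^2\le CM^{1-s-\ell}\le CN^{1-s-\ell}.$$
The inverse of the diagonal block of (13) is
$$R_I=(\mathrm{Id}+\zeta K_I)^{-1}(\mathrm{Id}+K_I)=\Big(\mathrm{Id}+\big(\tfrac\zeta{\lambda_M}-1\big)T\Big)^{-1}\Big(\mathrm{Id}+\big(\tfrac1{\lambda_M}-1\big)T\Big).$$
Since $|\zeta/\lambda_M-1|\le2$, Lemma 5.2(a) gives
$$\log|R_I|_{\rm op}\le C(N^{1-s-\ell}+\log N).$$
The inverse of the initial block is a fixed polynomial in $\zeta$, so it is bounded. Forward substitution in (13) gives
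$$|X_{[0,2M)}|+|\mathbf b|\le\big(1+CN|R_I|_{\rm op}\big)\big(|X_{[0,M)}|+|\mathbf b|\big).$$
There are $O(\log N)$ blocks. Therefore $|P(\zeta)|\le e^n$ for $|\zeta|\le\lambda_N$, with $n=CN^{1-s-\ell}\log^2N$.

By Lemma 5.2(b) and the full gradient rate,
$$CN^{-p}\ge\max_{0\le\zeta\le\lambda_N}\tfrac\zeta2P(\zeta)^2\ge c\,N^{-(2-2s-\ell)}(\log N)^{-4}.$$
Letting $N\to\infty$ proves the claim. □

### 5.3. The optimal trade-off

**Corollary 5.4.** *Let $\theta\in[0,1/2]$ and $0<s<1/(2-2\theta)$. Among the fixed-step methods with stochastic exponent $s$ on $\mathcal F_\theta$, the largest full gradient exponent is*
$$p=2-(3-2\theta)s,$$
*and it is attained by (FE). A fixed-step method with stochastic exponent $s\in(0,1)$ on all convex functions has $p\le1-s$.*

*Proof.* Attainment is Proposition 4.3. For the converse, take $0<s'<s$. Lemma 5.1 gives $Q(s',\ell)$ with $\ell\le(1-2\theta)s'$ arbitrarily close to this bound, and then $s'+\ell<1$. Apply Proposition 5.3 and let $s'\to s$.

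If the stochastic rate holds on all convex functions, then $Q(s',\ell)$ holds for every $\ell\ge0$. Take $\ell=1-s'$. □

For $\theta=1/2$, the lower bound uses the stochastic rate only on $x^2/2$ and $x^2/4$. It therefore also applies to the strongly convex class.

### 5.4. The exact rate with constant damping

The last result shows that Proposition 4.1 is sharp. In particular, for $\theta<1/2$, the scheme with constant damping does not reach the trade-off of Corollary 5.4.

**Proposition 5.5.** *If $\tau=\alpha\in(0,1)$, then (FE) has no stochastic exponent larger than $s_0$ on $\mathcal F_\theta$.*

*Proof.* For $\theta=1/2$, combine Proposition 2.3 and Corollary 5.4.

Let $\theta<1/2$ and $\ell=\alpha-s_0$. The definition of $s_0$ gives $0<\ell\le(1-2\theta)s_0$ and $\alpha+\ell\le1$. If the claim fails, Lemma 5.1 gives $Q(s,\ell)$ for some $s>s_0$. Consider the corresponding run of (5) on $\lambda x^2/2$, with $\lambda=\lambda_M$, and write $h=h_M$. Then
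$$Y:=\max_{M\le k<2M}\|y_k\|\le C\sqrt{M^{-s}/\lambda}.$$

Let $n=\lceil1/(h\sqrt\lambda)\rceil=o(M)$ and $M\le k\le3M/2$. By (5), for $k\le j\le k+n$, the variable $\mathbb E_kw_j$ differs from $\big(\prod_{i=k}^{j-1}m_i\big)w_k$ by at most $Cnh\lambda Y$ in the norm $\|\cdot\|$. The products tend to $1$ uniformly. Summing (7) over these $n$ steps and applying $\mathbb E_k$ gives
$$nh\|w_k\|\le CY(1+nh\lambda+n^2h^2\lambda)\le CY .$$
Hence $\mathbb EH_k\le C\lambda Y^2\le CM^{-s}$ for $M\le k\le3M/2$.

On this quadratic, a direct expansion shows that the unperturbed step lowers $H$ by at most
$$\tfrac12\lambda a^2w^2+\gamma\lambda^2y^2+(1-m)\bar w^2\le C(h\lambda+1/M)H .$$
The error raises $\mathbb EH$ by at least $m^2a^2/2\ge ch^2$. Sum over $M\le k<\lfloor3M/2\rfloor$, and use $Mh\lambda\ge c$, to get
$$Mh^2\le CMh\lambda\,M^{-s}.$$
Since $h/\lambda\asymp M^{-s_0}$, this contradicts $s>s_0$. □

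## Appendix A. Proof of Lemma 3.2

Let $J=\langle x,w\rangle$ and $\Theta=\eta(H)J$, so that $W_k=H-\Theta$. The gradient of $H$ is $1$-Lipschitz, and $|\nabla H|^2\le2H$. By (2),
$$|J|\le\sqrt{2H\rho(H)},\qquad|\nabla J|\le\sqrt{\rho(H)}+\sqrt{2H}.$$
With (8) and $\beta_k\ge1$, this gives
$$\eta\le\kappa,\qquad\eta|J|\le\kappa H,\qquad\eta|\nabla J|\le2\kappa\sqrt H .$$
In particular $|\Theta|\le\kappa H$, which proves the first claim.

On the open set $\{H>0\}$, the gradient $\nabla\Theta=\eta'J\nabla H+\eta\nabla J$ is locally Lipschitz and has norm at most $4\kappa\sqrt H$. Almost everywhere on this set,
$$|\nabla^2\Theta|_{\rm op}\le|\eta''||J||\nabla H|^2+|\eta'||J|+2|\eta'||\nabla H||\nabla J|+\eta\le(8+1+4\sqrt2+1)\kappa\le16\kappa .$$
Since $|\Theta|\le\kappa H$, the function $\Theta$ is differentiable with zero gradient on $\{H=0\}$. So $\nabla\Theta$ is continuous everywhere. The set $\{H=0\}$ is closed and convex, and hence meets any segment in a closed subsegment, possibly empty. It follows that $\nabla\Theta$ is $16\kappa$-Lipschitz along every segment. Thus $\nabla W_k$ is Lipschitz with constant $1+16\kappa\le2$. □
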